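# Local Linear Estimators with Functional Data: A Short Proof of the Uniform Rate under a Boundary Condition

Claude

*Autonomous unpublished manuscript*

Leulmi and Messaci (2019) stated a rate of uniform almost complete convergence for the local linear estimator of a generalized regression function, based on independent observations in a semi-metric space. We give a short, self-contained proof of this rate under their hypotheses and one boundary condition. If the kernel vanishes at the end of its support, the condition asks that their centring hypothesis hold also at fixed fractions of the bandwidth. If the kernel jumps there, it bounds the probability of a thin annulus. Two counterexamples show that the condition cannot be deleted in either case, so the theorem is false as printed.

**Keywords:** functional data, local linear estimation, entropy, rate of convergence, uniform almost complete convergence.

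## 1. Introduction and preliminaries

Kernel smoothing is the basic nonparametric method for regression on curves, and the monograph [5] develops it for covariates in a semi-metric space. Uniform rates for kernel estimators, expressed through Kolmogorov's entropy, are given in [4]. A local linear version was proposed in [1], together with a pointwise rate, and local linear conditional quantiles were studied in [8]. The main result of Leulmi and Messaci [6, Theorem 2] is a uniform rate for the estimator of [1], applied to a generalized regression function. More recently, [7] has treated mixing data, with a uniform result for sets of logarithmic entropy.

Our aim is to obtain the rate of [6] by a simpler argument. The proof in [6] treats the numerator and denominator of the estimator as double sums. It bounds the covariances of their factors, splits each discretization error into several terms, applies a Bernstein-type inequality twice, and imports estimates from [1] and [8]. Here we centre the responses first and take expectations of single sums only. One exponential bound then controls both the fluctuation and the discretization error, and a variance identity controls the denominator. No result from the literature is needed.

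The statement in [6] needs a correction: its hypotheses do not even imply uniform consistency. We prove the same rate, for the same estimator and the same range of entropies and bandwidths, after adding condition (UB) below. For a continuous kernel, such as the one used in the application in [6], (UB) is automatic if the symbol $o(\cdot)$ in hypothesis (U6) is understood as the radius tends to zero.

The tools are classical. Writing a local linear fit through weighted moments is standard [3]. Dominating an oscillation by one function per cell is the bracketing argument of Blum and DeHardt (see [9, Section 2.4]), and the exponential bound is the Cramér–Chernoff method. The entropy framework and the distinction between $K(1)=0$ and $K(1)>0$ appear in [4]. Cantor-type spaces are a familiar source of counterexamples for local averaging rules; see [2] on Preiss's example.

Section 2 presents the estimator. Section 3 states the theorem and deduces it from two lemmas, which are proved in the Appendix. Section 4 contains the counterexamples and is not used in the proof.

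Throughout, $c$ and $C$ are positive constants, independent of $n$ and $x$, which may change from line to line. Inequalities involving $n$ are meant for $n$ large. We write $Z_n=O_{a.co.}(a_n)$ if $|Z_n|\le Ca_n$ outside a sequence of events whose probabilities are summable.

## 2. The estimation

### 2.1. The model

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$. The semi-metric $d$ on $\mathcal F$ is symmetric and satisfies the triangle inequality. For a given Borel function $\varphi$, the target is
$$m_\varphi(x)=E(\varphi(Y)\mid X=x).$$

Fix a kernel $K$, a bandwidth $h=h_n$ and a function $\beta:\mathcal F^2\to\mathbb R$. The estimator of [1, 6] is the intercept of the weighted least squares fit of $\varphi(Y_i)$ on $\beta(X_i,x)$:
$$\widehat m_\varphi(x)=\frac{\sum_{i,j}W_{ij}(x)\varphi(Y_j)}{\sum_{i,j}W_{ij}(x)}\qquad\Big(\frac00:=0\Big),$$
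where
$$W_{ij}(x)=\beta(X_i,x)\big(\beta(X_i,x)-\beta(X_j,x)\big)\,K\Big(\frac{d(X_i,x)}h\Big)K\Big(\frac{d(X_j,x)}h\Big).$$

We denote by $B(x,t)$ the closed ball, and put $\Phi_x(s,t)=P(s\le d(X,x)\le t)$ and $\Phi_x(t)=\Phi_x(0,t)$.

### 2.2. The decomposition

Let $P_n$ denote the average over the sample, and let $\Phi(h)>0$ be the normalization given by (U1) below. For $l=0,1,2$, set
$$f_{l,x}(u)=K\Big(\frac{d(u,x)}h\Big)\Big(\frac{\beta(u,x)}h\Big)^l,$$
$$S_l(x)=\frac{P_n\big[f_{l,x}(X)\big]}{\Phi(h)},\qquad T_l(x)=\frac{P_n\big[f_{l,x}(X)(\varphi(Y)-m_\varphi(x))\big]}{\Phi(h)}.$$
Expanding $W_{ij}$ gives
$$\widehat m_\varphi(x)-m_\varphi(x)=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}\tag{1}$$
whenever the denominator is not zero.

## 3. The uniform almost-complete convergence

**Definition 1.** For $S\subset\mathcal F$, let $N_t(S)$ be the least number of open balls of radius $t$ that cover $S$. The Kolmogorov entropy of $S$ is $\psi_S(t)=\ln N_t(S)$.

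Fix $S_{\mathcal F}\subset\mathcal F$ and write
$$\psi=\psi_{S_{\mathcal F}}\Big(\frac{\ln n}n\Big),\qquad \varepsilon=\sqrt{\frac{\psi}{n\Phi(h)}},\qquad r=\frac{2\ln n}{n}.$$
The hypotheses of [6] are the following, where $x,x'$ range over $S_{\mathcal F}$ and $u$ over $\mathcal F$.

- **(U1)** There is a differentiable function $\Phi$, with $\Phi(0)=0$ and $\Phi'<C$ near $0$, such that $0<C_1\Phi(t)\le\Phi_x(t)\le C_2\Phi(t)$ for all $t>0$.
- **(U2)** For some $b>0$, $|m_\varphi(x)-m_\varphi(u)|\le Cd^b(x,u)$ whenever $u\in B(x,h)$.
- **(U3)** $c\,d(u,x)\le|\beta(u,x)|\le Cd(u,x)$ and $|\beta(u,x)-\beta(u,x')|\le Cd(x,x')$.
- **(U4)** $K$ is Lipschitz on $[0,1]$, positive on $[0,1)$, and zero outside $[0,1]$.
- **(U5)** $h\to0$, and for some $\gamma>1$,
$$\frac{(\ln n)^2}{n\Phi(h)}<\psi<\frac{n\Phi(h)}{\ln n},\qquad \sum_n e^{(1-\gamma)\psi}<\infty.$$
- **(U6)** For some $c_0>0$,
$$\int_0^1\Phi_x(zh,h)\frac{d}{dz}\big(z^2K(z)\big)\,dz\ge c_0\Phi_x(h).$$
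Moreover, for $t=h$ and uniformly in $x$,
$$t\int_{B(x,t)}\beta(u,x)\,dP_X(u)=o\Big(\int_{B(x,t)}\beta^2(u,x)\,dP_X(u)\Big).\tag{2}$$
- **(U7)** $E(|\varphi(Y)|^m\mid X=u)\le C$ for all $m\ge2$.

We have written (U3) and (U7) in the form in which [6] uses them. We have dropped the differentiability of $K$ and the continuity requirement in (U7), which we do not need. Our (U4) covers both the kernels positive on all of $[0,1]$ and the quadratic kernel of [6, Section 4]. From (U7) we use only the consequence $E(e^{|\varphi(Y)|}\mid X=u)\le C$, which also bounds $m_\varphi$.

The boundary condition is:

- **(UB)** One of the following holds.
  - (a) $K(1)=0$, and (2) holds also for $t=\theta h$, for each fixed $\theta\in(0,1)$.
  - (b) $K(1)>0$, and $\Phi_x(h-r,h+r)\le C\varepsilon\Phi(h)$.

The requirement in (a) is met if (2) holds as $t\to0$. By (3) below, the requirement in (b) is met if the bound on $\Phi'$ in (U1) holds for the functions $\Phi_x$ themselves.

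**Theorem 1.** *Under (U1)–(U7) and (UB),*
$$\sup_{x\in S_{\mathcal F}}|\widehat m_\varphi(x)-m_\varphi(x)|=O(h^b)+O_{a.co.}\left(\sqrt{\frac{\psi_{S_{\mathcal F}}(\ln n/n)}{n\Phi(h)}}\right).$$

The proof rests on (1) and two lemmas.

**Lemma 1.** *Assume (U1), (U3)–(U5), (U7), and either $K(1)=0$ or (UB)(b). Then, for $l=0,1,2$ and for $V=1$ or $V=\varphi(Y)$,*
$$\sup_{x\in S_{\mathcal F}}\big|(P_n-E)[f_{l,x}(X)V]\big|=O_{a.co.}(\varepsilon\Phi(h)).$$

**Lemma 2.** *Under (U1), (U3), (U4), (U6) and (UB), we have $ES_0\,ES_2-(ES_1)^2\ge c$ on $S_{\mathcal F}$.*

**Proof of Theorem 1.** We have $|f_{l,x}|\le C1_{B(x,h)}$. Hence $|ES_l|\le C$ by (U1), and conditioning on $X$ gives $|ET_l|\le Ch^b$ by (U2).

Since $m_\varphi$ is bounded, Lemma 1 shows that, outside events of summable probabilities, every $S_l$ and $T_l$ is within $C\varepsilon$ of its expectation, for all $x\in S_{\mathcal F}$ at once. Also $\varepsilon^2<1/\ln n\to0$ by (U5). The numerator of (1) is then at most $C(h^b+\varepsilon)$ in absolute value. By Lemma 2, the denominator is at least $c-C\varepsilon\ge c/2$. $\square$

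**Remark.** The two parts of (UB) correspond to two steps in the proof of [6, Lemma 2]. One step gives a factor of order $r/h$ to the observations that lie in exactly one of two neighbouring balls; this is justified by (U4) only if $K(1)=0$. The other is the bound written there as $Q(x)=O(1)$, which is equivalent to the conclusion of our Lemma 2 and may fail if $K(1)=0$. If $K(1)=0$ and that bound is granted, our proof needs nothing beyond (U1)–(U7).

## 4. Two counterexamples

**Proposition 1.** *For each of the kernels $1_{[0,1]}(z)$ and $\frac32(1-z^2)1_{[0,1]}(z)$, there is a model satisfying (U1)–(U7) in which $\sup_{x\in S_{\mathcal F}}|\widehat m_\varphi(x)-m_\varphi(x)|$ does not tend to $0$ in probability.*

Both models also satisfy the differentiability and continuity requirements that we dropped. The first therefore contradicts [6, Theorem 2] exactly as printed.

### 4.1. The common setting

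Let $\mathcal F=S_{\mathcal F}=\{0,1\}^{\{1,2,\dots\}}$, with addition modulo 2, and let $X$ have independent fair coordinates. Let $J(u)$ be the position of the first $1$ in $u$, with $J(0)=\infty$. Then $P(J(X)=j)=P(J(X)>j)=2^{-j}$. We take
$$d(u,x)=\|u+x\|,\qquad\beta(u,x)=\sigma(u+x),\qquad\varphi(y)=y,$$
where $\|\cdot\|$ and $\sigma$ vanish at $0$ and are specified below. Since $X+x$ has the law of $X$, it suffices to check (U1) and (U6) at $x=0$.

In both models there is a decreasing sequence $w_j\asymp j^{-a}$, with $a\ge2$, $w_0=\infty$ and $w_j-w_{j+1}\ge cj^{-4}$, such that
$$w_j\le\|u\|<w_{j-1}\quad\text{when }J(u)=j.$$
For $w_{j+1}<t\le w_j$, the open and closed balls of radius $t$ about $0$ contain $\{J\ge j+2\}$ and lie in $\{J\ge j\}$. Thus $\Phi_x(t)\asymp2^{-j}$ and $N_t(\mathcal F)\asymp2^j$.

Put $\Phi(0)=0$ and $\Phi(w_j)=2^{-j}$ for $j\ge1$. Interpolate by cubics with zero slope at the $w_j$, and keep $\Phi$ constant beyond $w_1$. Then $0\le\Phi'\le Cj^42^{-j}$ on $[w_{j+1},w_j]$, so (U1) holds.

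The bandwidth will be $h=w_k$, where $k=k_n\to\infty$ and $16^k\le n$. Then $n\Phi(h)\ge n^{3/4}$ and $\psi\asymp(n/\ln n)^{1/a}$, which gives (U5). Finally, $|Y|=1$ and $m_\varphi$ will be constant, so (U2) and (U7) hold.

### 4.2. The uniform kernel

Let $Y$ be a fair sign independent of $X$, so that $m_\varphi=0$. Put $w_j=j^{-2}$, $L_j=32^j$, $k=\lfloor\log_{16}n\rfloor$ and
$$q_j(u)=\Big(\sum_{s=1}^{L_j}u_{L_j+s}\,u_{2L_j+s}\Big)\bmod 2.$$
When $J(u)=j$, define
$$\|u\|=j^{-2}+(3L_j)^{-2}q_j(u),\qquad\sigma(u)=(-1)^{u_{j+1}}\|u\|.$$

*The triangle inequality.* Let $j=J(u)\le J(u')$. If $J(u')>3L_j$, then $\|u+u'\|=\|u\|$. Otherwise $\|u+u'\|\le j^{-2}+(3L_j)^{-2}\le\|u\|+\|u'\|$.

*Hypothesis (U3).* Keep the same notation. If $J(u+u')>j+1$, then $\sigma(u)$ and $\sigma(u')$ have the same sign, so $|\sigma(u)-\sigma(u')|\le\|u+u'\|$. Otherwise $|\sigma(u)-\sigma(u')|\le4j^{-2}\le16\|u+u'\|$.

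*Hypothesis (U6).* Flipping coordinate $J(u)+1$ preserves $J$, $\|\cdot\|$ and the law of $X$, and reverses the sign of $\sigma$. So the left side of (2) vanishes for every $t$. The first part of (U6) follows from identity (6) below and $P(\|X\|=h)\ge2^{-k-1}$.

*Failure of consistency.* Write $L=L_k$, so that $L\ge2n$ for large $n$. With probability at least $1-2^{n-L}$, the $n$ vectors $(X_{i,2L+s})_{1\le s\le L}$ are linearly independent modulo 2. If $x$ is supported on the coordinates $L+1,\dots,2L$, then
$$q_k(X_i+x)=q_k(X_i)+\sum_{s=1}^L x_{L+s}X_{i,2L+s}\pmod 2.$$
We can therefore choose such a point $x^*$ with $q_k(X_i+x^*)=0$ exactly when $Y_i=1$. For this point,
$$X_i\in B(x^*,h)\iff J(X_i)>k\ \text{ or }\ \big(J(X_i)=k\text{ and }Y_i=1\big).$$

The condition on the right involves only $(X_i,Y_i)$. Moreover, $|\beta(X_i,x^*)-\sigma(X_i)|\le16L^{-2}=o(h)$. Since $n2^{-k}\to\infty$, Chebyshev's inequality gives, at $x^*$ and in probability,
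$$S_0\to\tfrac32,\qquad T_0\to\tfrac12,\qquad S_1\to0,\qquad S_2\ge\tfrac12-o_P(1).$$
As $|T_1|\le S_0$, formula (1) yields $\widehat m_\varphi(x^*)\to1/3$ in probability, whereas $m_\varphi=0$.

### 4.3. The quadratic kernel

Let $Y=1$, $w_j=j^{-2}2^{-\lceil\log_8j\rceil}$ and $\|u\|=w_{J(u)}$, so that $d$ is an ultrametric. For $p=1,8,8^2,\dots$, put
$$\sigma(u)=-w_p\ \text{ if }J(u)=p,\qquad\sigma(u)=w_p\ \text{ if }p<J(u)<8p.$$
Let $k$ be the largest power of $8$ with $16^k\le n$.

*Hypothesis (U3).* We have $\|u\|\le|\sigma(u)|\le128\|u\|$. If $\sigma(u)\ne\sigma(u')$, then $J(u)\ne J(u')$ and $\|u+u'\|=\max(\|u\|,\|u'\|)$. This gives the Lipschitz bound.

*Hypothesis (U6).* The event $J(X)=k+1$ has probability $2^{-k-1}$, and on it $\|X\|/h\in[1/8,1/2]$. By (6), this gives the first part. For the second,
$$\Big|\int_{B(0,h)}\sigma\,dP_X\Big|\le4h\,2^{-8k},\qquad\int_{B(0,h)}\sigma^2\,dP_X\ge h^22^{-k}.$$

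*Failure of consistency.* Take $n=16^k$, with $k$ a power of $8$. With probability at least $1-2/n$, no observation has $J(X_i)\ge8k$. Every observation of positive kernel weight at $x=0$ then has $\beta(X_i,0)=h$. Hence all $W_{ij}(0)$ vanish and $\widehat m_\varphi(0)=0$, whereas $m_\varphi=1$. This proves Proposition 1. $\square$

## 5. Appendix

**Proof of Lemma 1.** Write $f_x=f_{l,x}$. The lower bound on $\psi$ in (U5) says that $\ln n/n<\varepsilon\Phi(h)$. By (U1) and the mean value theorem, $\Phi(h)\le Ch$ and $\Phi(h+r)\le\Phi(h)+Cr$. Since $\varepsilon\to0$, we get
$$r\le2\varepsilon\Phi(h),\qquad r/h\le C\varepsilon,\qquad\Phi_x(h+r)\le C\Phi(h).\tag{3}$$

*One dominating function per cell.* Take a minimal cover of $S_{\mathcal F}$ by balls of radius $\ln n/n$, and choose a point of $S_{\mathcal F}$ in each. This gives $N=e^\psi$ points $x_j$ such that every $x\in S_{\mathcal F}$ is within $r$ of one of them. If $d(x,x_j)\le r$, then
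$$|f_x(u)-f_{x_j}(u)|\le Cg_j(u),\qquad g_j(u):=\varepsilon1_{\{d(u,x_j)\le h+r\}}+K(1)1_{\{|d(u,x_j)-h|\le r\}}.\tag{4}$$
To see this, consider the balls $B(x,h)$ and $B(x_j,h)$.

- If $u$ lies in both, the factors of $f_x(u)$ are bounded, and each changes by at most $Cr/h$ when $x$ is replaced by $x_j$.
- If $u$ lies in exactly one, then $|d(u,x_j)-h|\le r$. One kernel value is zero. The other is taken at a point of $[1-r/h,1]$, so it is at most $K(1)+Cr/h$.
- If $u$ lies in neither, both terms vanish.

By (3), (U7), and either $K(1)=0$ or (UB)(b),
$$E[g_j(X)|V|]\le C\varepsilon\Phi(h).\tag{5}$$

*One exponential bound.* Let $\xi$ be any of the $2N$ variables $f_{x_j}(X)V$ and $g_j(X)|V|$. Then $|\xi|\le C|V|1_{B(x_j,h+r)}(X)$. As $\varepsilon\to0$, (3) and (U7) give $E(\xi^2e^{\varepsilon|\xi|})\le C_0\Phi(h)$, with one constant $C_0$ for all these variables. The inequality $e^z\le1+z+z^2e^{|z|}$ yields
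$$Ee^{\pm\varepsilon(\xi-E\xi)}\le e^{C_0\varepsilon^2\Phi(h)}.$$
Since $n\varepsilon^2\Phi(h)=\psi$, independence and Markov's inequality give
$$P\big(|(P_n-E)\xi|>(C_0+\gamma)\varepsilon\Phi(h)\big)\le2e^{-\gamma\psi}.$$

Thus all $2N$ deviations are at most $C\varepsilon\Phi(h)$, except on an event of probability at most $4e^{(1-\gamma)\psi}$, which is summable by (U5). Outside this event, (4) and (5) give, for every $x\in S_{\mathcal F}$ and an $x_j$ within $r$ of it,
$$\big|(P_n-E)[f_x(X)V]\big|\le\big|(P_n-E)[f_{x_j}(X)V]\big|+C(P_n+E)[g_j(X)|V|]\le C\varepsilon\Phi(h).\qquad\square$$

**Proof of Lemma 2.** Put $D=d(X,x)/h$ and $U=\beta(X,x)/h$. By Fubini's theorem,
$$\int_0^1\Phi_x(zh,h)\frac d{dz}\big(z^2K(z)\big)\,dz=E[D^2K(D)],\tag{6}$$
and this is at least $c_0\Phi_x(h)$ by (U6).

If $K(1)>0$, take $\theta=1$. If $K(1)=0$, fix $\theta\in(0,1)$ such that $K\le c_0/2$ on $[\theta,1]$. In both cases $\kappa=\min_{[0,\theta]}K$ is positive, and the event $A=\{D\le\theta\}$ satisfies
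$$E[D^2K(D)1_A]\ge\tfrac12c_0\Phi_x(h).$$
By (U1) and (U3), it follows that $P(A)\ge c\Phi(h)$ and $c\Phi(h)\le E[U^21_A]\le C\Phi(h)$. Relation (2) at $t=\theta h$ then gives $E[U1_A]=o(\Phi(h))$, uniformly in $x$.

Let $(D',U')$ be an independent copy of $(D,U)$. Restricting the expectation below to $\{D\le\theta,\ D'\le\theta\}$, we obtain
$$\begin{aligned}\Phi(h)^2\big(ES_0\,ES_2-(ES_1)^2\big)&=\tfrac12E\big[K(D)K(D')(U-U')^2\big]\\&\ge\kappa^2\big(P(A)\,E[U^21_A]-(E[U1_A])^2\big)\ge c\,\Phi(h)^2.\qquad\square\end{aligned}$$
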